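# From Modes to Means: Bayes-Optimal Fusion of Arbitrary Models Is a Consensus Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus equilibrium (CE), introduced by Buzzard, Chan, Sreehari and Bouman, fuses models that are available only as maps. For proximal maps, the equilibrium is the MAP estimate. Learned denoisers approximate conditional means instead, and for them the equilibrium has had no comparable general interpretation.

We prove that, in high dimension, the posterior mean given $N$ independent and randomly oriented sources is a consensus equilibrium of the sources' own minimum mean squared error (MMSE) denoisers, up to vanishing per-pixel error. At this equilibrium, each denoiser receives the true signal in white Gaussian noise, at the level for which it is optimal. The sources are arbitrary channels of finite resolution, and the error bound is uniform over all of them. We assume no separability, convexity, nonexpansiveness or weak coupling.

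When the sources have limiting MMSE curves, we also determine the equilibrium weights and the Bayes risk from those curves alone. The formula holds on both sides of every phase transition.

## 1. Introduction

A reconstruction problem often draws on several sensors and learned models, each accessible through its own denoiser. Buzzard, Chan, Sreehari and Bouman [1], building on Plug-and-Play priors [2], proposed to combine such maps $F_i$ by solving

$$F_i(x^*+u_i)=x^*\quad\text{for all } i,\qquad \sum_i\mu_iu_i=0. \tag{1.1}$$

Their first theorem shows that if the $F_i$ are proximal maps of convex costs, then $x^*$ minimizes the weighted sum of the costs. In Bayesian terms, agents that compute modes agree on the posterior mode.

A network trained with squared loss approximates a mean. An MMSE denoiser is the proximal map of an auxiliary penalty [3], but that penalty depends on the noise level and differs from the negative log prior. This leaves a basic question about (1.1).

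**Question:** If each agent computes a conditional mean under its own model, is the posterior mean under all the models a consensus equilibrium, and with which weights?

Expectation propagation [4] and expectation consistent inference [5] use equations of this type as an approximation. Reeves [6] predicted that, under random rotations, the information from different sources adds in a transform domain. He proved this for Gaussian networks, and our formula (3.2) is a dual form of his prediction for a star network.

Rigorous non-Gaussian results have relied on coordinate structure. Formulas for the mutual information are known for i.i.d. signals with Gaussian matrices [7] and with certain products of matrices [8]. The closest result to ours is due to Li, Fan, Sen and Wu [9]. They prove the predicted information, risk and fixed-point (TAP) equations for an i.i.d. prior and a rotationally invariant linear measurement, under a high-temperature condition. For nonseparable Lipschitz denoisers, state evolution describes the iterates of message passing [10], but it does not identify the posterior mean. A recent treatment of the optimal risk in nonseparable systems [11] uses the nonrigorous replica method.

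In this paper, we answer the question for any number of arbitrary agents in random relative orientation. Section 2 states that the posterior mean solves (1.1). Section 3 identifies the weights and the risk, and Section 4 gives examples. The proofs, which use no coordinates, are in the appendix.

## 2. Consensus Equilibrium: From Modes to Means

### 2.1. Agents in random orientation

Let $x$ be uniform on $\mathbb S=\{x\in\mathbb R^n:|x|^2=n\}$. All further knowledge about $x$, including prior models, comes from the agents and from one noisy image. Fix $\rho\in(0,1)$, as close to $1$ as desired, and put $\lambda=\rho^2/(1-\rho^2)$.

An *agent* is any Markov kernel from $\mathbb R^n$ to a standard Borel space. Agent $i\in\{1,\dots,N\}$ receives

$$a_i=O_i\big(\rho x+\sqrt{1-\rho^2}\,z_i\big)$$

and outputs $A_i$. Here $O_i$ is Haar distributed on $SO(n)$ and $z_i$ is standard Gaussian. We observe the reports $Y_i=(O_i,A_i)$ and the image $y=x+s^{-1/2}z_0$, with $z_0$ standard Gaussian. All sources of randomness are independent.

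Let $e^{-f_i}$ be the density on $\mathbb S$ of $x$ given $Y_i$, and let $f_0(x)=\frac12|x|^2+\frac s2|x-y|^2$. The posterior density is proportional to $\exp(-\sum_{i=0}^Nf_i)$. Its mean is

$$m=\mathbb E[x\mid y,Y_1,\dots,Y_N].$$

### 2.2. The posterior mean as an equilibrium

Given $e\in[0,\lambda]^N$, put $e_0=1+s$ and

$$\gamma=\sum_{i=0}^Ne_i,\qquad \sigma_i^{-2}=\gamma-e_i,\qquad \mu_i=\frac{\sigma_i^{-2}}{N\gamma}\qquad(0\le i\le N). \tag{2.1}$$

The weights $\mu_i$ sum to one. The data-fit agent is the proximal map of $f_0$, namely $F_0(v)=(sy+\sigma_0^{-2}v)/\gamma$. For $i\ge1$, we replace the minimization in the proximal map by an average:

$$F_i(v)=\frac{\int_{\mathbb S}x\exp\{-|x-v|^2/2\sigma_i^2-f_i(x)\}\,dx}{\int_{\mathbb S}\exp\{-|x-v|^2/2\sigma_i^2-f_i(x)\}\,dx}. \tag{2.2}$$

This is agent $i$'s MMSE denoiser for the input

$$v_i=\sigma_i^2\big(t_ix+\sqrt{t_i}\,\xi_i\big),\qquad t_i=\sigma_i^{-2}-1, \tag{2.3}$$

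where $\xi_i$ is white Gaussian noise. Define

$$\mathcal R=\frac1n\sum_{i=0}^N|F_i(v_i)-m|^2+\frac1n\Big|\sum_{i=0}^N\mu_iv_i-m\Big|^2+\Big|\frac{|x-m|^2}n-\frac1\gamma\Big|.$$

The first two terms are the residual of (1.1) at $x^*=m$ and $u_i=v_i-m$. The last compares the actual error with $1/\gamma$.

**Theorem 1 (The posterior mean is a consensus equilibrium).** *Fix $N$, $\rho$ and $0<s_0<s_1$. There is a sequence $\varepsilon_n\to0$, depending only on these parameters, with the following property. For any $N$ agents in dimension $n$, and all $s\in[s_0,s_1]$ outside a set of measure at most $\varepsilon_n$, there are random $e\in[0,\lambda]^N$ and $v_0,\dots,v_N$, on an extension of the probability space, such that:*

1. *for each $i\ge1$, (2.3) holds with $\xi_i$ standard Gaussian and independent of $(x,Y_i,e)$;*
2. *$\mathbb E\mathcal R\le\varepsilon_n$.*

The first conclusion addresses a common concern about Plug-and-Play, that denoisers trained on Gaussian noise are applied to other inputs. At this equilibrium, each denoiser's input has its training distribution.

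## 3. Determining the Equilibrium Weights

### 3.1. Information profiles

Let $X\in\mathbb R^n$ be a random vector with accompanying data $D$, and let $W=\sqrt t\,X+Z$ with $Z$ independent standard Gaussian. The normalized information density is

$$\iota_n(t)=\frac1n\log\frac{p(W\mid X)}{p(W\mid D)}.$$

A sequence of pairs $(X,D)$ is *stable with profile $K$* if $\iota_n(t)\to K(t)$ in probability for every $t\ge0$, with $K$ deterministic. By the I-MMSE identity [12], $2K'(t)$ is then the limiting per-pixel MMSE wherever the derivative exists. Set

$$K^*(e)=\sup_{t\ge0}\Big\{K(t)-\tfrac12\log(1+t+e)\Big\}. \tag{3.1}$$

### 3.2. The fusion formula

**Theorem 2 (Weights and Bayes risk).** *Suppose each $(a_i,A_i)$ is stable. Then each $(x,Y_i)$ is stable, with some profile $K_i$. Define*

$$\mathcal K(s)=\min_{e\in[0,\lambda]^N}\Big\{\sum_{i=1}^NK_i^*(e_i)+\tfrac12\log\Big(1+s+\sum_{i=1}^Ne_i\Big)\Big\}. \tag{3.2}$$

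*(a) The pair $(x,(Y_1,\dots,Y_N))$ is stable with profile $\mathcal K-\mathcal K(0)$.*

*(b) Let $\mathcal K$ be differentiable at $s>0$, which excludes only countably many $s$. Then the minimizer $e$ is unique and satisfies*

$$2K_1'(t_1)=\dots=2K_N'(t_N)=1/\gamma. \tag{3.3}$$

*With this deterministic $e$, there are $v_0,\dots,v_N$ satisfying conclusion 1 of Theorem 1 with $\mathbb E\mathcal R\to0$.*

Equation (3.3) says that the agents agree on their error as well as on the image. When it has several solutions, (3.2) selects the correct one.

**Corollary 3 (Gains in precision are superadditive).** *In Theorem 2(b), suppose also that each $K_i$ is differentiable at $s$. Let $1/\gamma_i=2K_i'(s)$ be the error when agent $i$ alone denoises $y$. Then*

$$\gamma-(1+s)\ \ge\ \sum_{i=1}^N\big(\gamma_i-(1+s)\big).$$

*Proof.* The function $E_i(t)=1/(2K_i'(t))-1-t$ is nondecreasing (Section A.2). By (3.3), $e_i=E_i(t_i)$, and $t_i\ge s$. Sum over $i$. ∎

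### 3.3. Method of proof

We integrate by parts on the rotation group, as in the Schwinger–Dyson equations of random matrix theory. One resulting identity, combined with Stein's method, shows that the other agents jointly act on a given agent as a Gaussian observation. Another gives a first-order equation for the limiting information.

The use of such equations in inference follows the Hamilton–Jacobi approach of Mourrat and of Chen, Mourrat and Xia [13]. Our equation is nonconvex, and we obtain uniqueness from the monotonicity of the MMSE matrix.

## 4. Examples

### 4.1. Learned priors

Let $p$ be any probability measure on $\mathbb S$, such as the law of a generative model. Let agent $i$ draw $w\sim p$ and output a uniformly random rotation $A_i$ carrying $w$ to the direction of $a_i$. Then $A_i$ is independent of $w$. Hence $e^{-f_i}$ is $p$, rotated by $O_i^TA_i$ and blurred at the scale set by $\rho$. Theorem 1 therefore applies to products of arbitrary priors of this form.

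### 4.2. Agents that are useless alone

Let each agent output a shuffled list of $\lceil e^{nR}\rceil$ vectors, consisting of $a_i$ and independent decoys with the same law. Assume $R>0$ and $\delta=\frac12\log(1+\lambda)-R>0$.

The true entry contributes about $e^{-nR}p(W\mid a_i)$ to $p(W\mid A_i)$. By Markov's inequality, with high probability the decoys contribute at most $e^{o(n)}p(W)$, and the total is at least $e^{-o(n)}p(W)$. So $(a_i,A_i)$ is stable with profile $\min\{R,\frac12\log(1+t)\}$. Equation (A.10) and Theorem 2 give

$$\mathcal K(s)=\min\Big\{\tfrac12\log(1+s),\ \tfrac12\log(1+s+N\lambda)-N\delta\Big\}.$$

Suppose that

$$\tfrac1{2N}\log\Big(1+\tfrac{N\lambda}{1+s}\Big)<\delta<\tfrac12\log\Big(1+\tfrac{\lambda}{1+s}\Big).$$

Then a single agent has error $1/(1+s)$, the same as linear shrinkage of $y$. The equilibrium of Theorem 2 has error $1/(1+s+N\lambda)$.

## 5. Conclusion

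The correspondence in [1] between proximal agents and the posterior mode has a counterpart for means. For randomly oriented sources it is asymptotically exact, whatever their internal structure.

The results require independent sources and exact MMSE denoisers, so they do not cover the experiment in [1] with mismatched copies of one prior. They give no rate for $\varepsilon_n$. They also do not assert that the equilibrium is unique or that an efficient iteration finds it.

## Appendix A. Proofs

### A.1. Conventions

Write $[u,w]=u\cdot w/n$, and let $\operatorname{Gram}(u,w)$ be the $2\times2$ matrix of these products. Write $u\approx w$ if $\mathbb E|u-w|^2=o(n)$. Limits of random scalars are in probability. The normalized quantities below have bounded moments, so these limits pass to expectations.

**Conditioning.** Let $\mathcal E$ be an event determined by $(X,D)$, with $\mathbb P(\mathcal E)\ge1/n$. Conditioning on $\mathcal E$ changes $\iota_n$ by

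$$n^{-1}\log\big(\mathbb P(\mathcal E\mid D)/\mathbb P(\mathcal E\mid D,W)\big).$$

This tends to zero under the conditional law, because $\mathbb P\big(\mathbb P(\mathcal E\mid\mathcal G)\le n^{-2}\mid\mathcal E\big)\le1/n$ for every $\sigma$-field $\mathcal G$.

**Standard form.** Put $\beta=\rho/(1-\rho^2)$. The pairs $(a_i,A_i)$ are independent of one another and of $x$. Given these pairs and $x$, the $O_i$ are independent, with Haar densities

$$e^{\beta a_i\cdot O_ix}/c_\beta(a_i), \tag{A.1}$$

where $c_\beta$ is the normalizing constant. We condition on

$$\big|[a_i,a_i]-1\big|\le n^{-1/4}. \tag{A.2}$$

The excluded event has probability $O(e^{-c\sqrt n})$, so this affects neither stability nor the conclusions. From now on we use only the stated independence, (A.1) and (A.2). The law of $(a_i,A_i)$ is otherwise arbitrary.

Under (A.1), the cosine $r$ of the angle between $a_i$ and $O_ix$ has density proportional to

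$$e^{\beta|a_i|\sqrt n\,r}(1-r^2)^{(n-3)/2}.$$

Laplace's method gives $r\to\rho$ and $n\operatorname{Var}r\to d\rho/d\beta$, uniformly in $a_i$. It also shows that $x$, with no data, is stable with profile $\frac12\log(1+t)$. By strong log-concavity, the law of $r$ satisfies a Poincaré inequality with constant $1/(n-3)$.

### A.2. Gaussian observations

Let $X\in\mathbb R^{n\times k}$, with $k$ fixed and Frobenius norm $|X|=O(\sqrt n)$. Observe $D$ and $W=XS^{1/2}+Z$, where $S\succeq0$. The information density is

$$\iota_n(S)=-\frac1n\log\int e^{Q_S(X'-X)}\,\mathbb P(dX'\mid D),\qquad Q_S(\Delta)=Z\cdot\Delta S^{1/2}-\tfrac12|\Delta S^{1/2}|^2.$$

It is locally Lipschitz in $S^{1/2}$, with constant $O(1+|Z|/\sqrt n)$.

Let $M$ and $C$ be the posterior mean and covariance of $X$. By [12, 14], the function $u=\mathbb E\iota_n$ has gradient $\frac1{2n}\mathbb E(X-M)^T(X-M)$ and Hessian

$$(\Gamma,\Gamma')\mapsto-\tfrac1{2n}\mathbb E\operatorname{tr}\big(C(\Gamma\otimes I)C(\Gamma'\otimes I)\big).$$

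Thus $u$, and any limit of such functions, is concave and satisfies

$$u(S+\Gamma+\Gamma')+u(S)\le u(S+\Gamma)+u(S+\Gamma')\qquad(\Gamma,\Gamma'\succeq0). \tag{A.3}$$

For $k=1$, Cauchy–Schwarz gives $(2u')'\le-(2u')^2$. Hence for every profile $K$, the function $1/(2K')-t$ is nondecreasing and $e^{2K}$ is concave, as in Costa's inequality [15]. If $[X,X]\le1+o(1)$, each tangent line of $e^{2K}$ has intercept at least $1$ and slope in $[0,1]$. Therefore

$$K(t)=\inf_{e\ge0}\Big\{K^*(e)+\tfrac12\log(1+t+e)\Big\}. \tag{A.4}$$

Call $X$ *spread* if $\mathbb E\|C\|_{\rm op}=o(n)$. In that case $[X-M,w]\to0$ for every $w$ of order $\sqrt n$ that is conditionally independent of $X$ given the observations.

**Lemma 4.** *Suppose $\iota_n\to u$ pointwise in probability, with $u$ deterministic and differentiable at $S\succ0$. Put $V=2\nabla u(S)$. Then $n^{-1}(X-M)^T(X-M)\to V$, and $X$ is spread. Moreover, if $I(X;G\mid D,W)=o(n)$, then $\mathbb E[X\mid D,W,G]\approx M$.*

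*Proof.* Concavity gives $n^{-1}\mathbb E(X-M)^T(X-M)\to V$. Add an observation $W'=X(\epsilon\Gamma)^{1/2}+Z'$ with fresh noise. The pair $(W,W')$ is equivalent to a single observation at $S+\epsilon\Gamma$, so

$$\frac1n\log\frac{p(W'\mid X)}{p(W'\mid D,W)}\to u(S+\epsilon\Gamma)-u(S).$$

Let $\hat X$ be any estimator based on $(D,W)$, of size $O(\sqrt n)$. The ratio $p(W'\mid X=\hat X)/p(W'\mid D,W)$ has mean one. By Markov's inequality, the left side above is at most

$$\frac1n\log\frac{p(W'\mid X)}{p(W'\mid X=\hat X)}+o_P(1)=\frac\epsilon{2n}|(X-\hat X)\Gamma^{1/2}|^2+o_P(1).$$

Letting $\epsilon\to0$ gives

$$n^{-1}|(X-\hat X)\Gamma^{1/2}|^2\ge\operatorname{tr}(V\Gamma)-o_P(1).$$

For $\hat X=M$, the mean of the left side tends to $\operatorname{tr}(V\Gamma)$. The left side therefore converges in probability, which proves the first claim.

Next take $\Gamma=I$ and $\hat X=M\pm\tau w$, where $w$ is a top eigenvector of $C$ with norm $\sqrt n$. We get $|[X-M,w]|\le\tau/2+o_P(1)$ for every $\tau>0$. So $n^{-1}\mathbb E\|C\|_{\rm op}=\mathbb E\big([X-M,w]^2\big)\to0$.

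Finally, for $\Gamma=I$,

$$I(X;W'\mid D,W)\le I(X;G\mid D,W)+\tfrac\epsilon2\,\mathbb E\big|X-\mathbb E[X\mid D,W,G]\big|^2.$$

Divide by $n$, let $n\to\infty$, and then let $\epsilon\to0$. The last expectation is thus at least $n\operatorname{tr}V-o(n)$, and Pythagoras' theorem finishes the proof. ∎

### A.3. Identities from rotation invariance

**Lemma 5.** *Let $\zeta\in\mathbb R^n$ and $\zeta'$ be integrable random vectors, $\omega$ any random element, and $\tau\ge0$. Suppose*

$$\limsup_n\big|\mathbb E\{\tau n^{-1}\operatorname{div}_\zeta g-[g,\zeta]\}\big|\le\epsilon$$

*for every sequence of fields $g(\omega,\zeta,\zeta')$ with $|g|\le\sqrt n$ that are smooth and uniformly Lipschitz in $(\zeta,\zeta')$. Let $\xi$ be an independent standard Gaussian vector. Then, for all sequences $\phi$ that are 1-Lipschitz in $(\zeta,\zeta')$,*

$$\limsup_n n^{-1/2}\big|\mathbb E\{\phi(\omega,\zeta,\zeta')-\phi(\omega,\sqrt\tau\xi,\zeta')\}\big|\le\epsilon.$$

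*Proof.* Fix $\delta>0$. Lasry–Lions regularization [16], followed by mollification, changes $\phi$ by $O(\delta\sqrt n)$. It keeps $\phi$ 1-Lipschitz and makes its Hessian $O(1/(\delta\sqrt n))$ in operator norm. Put

$$\psi=\int_0^\infty\mathbb E_\xi\Big\{\phi\big(\omega,e^{-r}\zeta+\sqrt{\tau(1-e^{-2r})}\,\xi,\zeta'\big)-\phi(\omega,\sqrt\tau\xi,\zeta')\Big\}dr.$$

This solves Stein's equation $\zeta\cdot\nabla_\zeta\psi-\tau\Delta_\zeta\psi=\phi-\mathbb E_\xi\phi(\omega,\sqrt\tau\xi,\zeta')$. The field $g=\sqrt n\,\nabla_\zeta\psi$ has $|g|\le\sqrt n$ and Lipschitz constant $O(1/\delta)$. Apply the hypothesis and let $\delta\to0$. ∎

**Lemma 6.** *Suppose that, given data $D$, the triple $(O,a,\tilde b)$ has law proportional to*

$$e^{a\cdot O\tilde b}\,\nu_D(da,d\tilde b)\,dO,$$

*where $\nu_D$ is compactly supported and $dO$ is Haar measure. Put $b=O\tilde b$, and let bars denote means given $(D,O)$. Assume that $|a|/\sqrt n$ and $|b|/\sqrt n$ have bounded moments, that $\operatorname{Gram}(a,b)$ tends to a constant matrix, and that $a$ and $b$ are spread given $(D,O)$. Let $V_n=\operatorname{Gram}(a-\bar a,b-\bar b)$.*

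*(a) $(V_n)_{12}-\det V_n\to0$.*

*(b) Suppose also that $|a|^2=n$ and that $V_n\to V$, with $V$ deterministic and $V_{11}>0$. Put $\kappa=V_{12}/V_{11}$ and $H=\bar b-\kappa\bar a$. Then $H\approx ta+\sqrt t\,\xi$ for a constant $t\ge0$ and a standard Gaussian $\xi$ independent of $(D,a)$.*

*Proof.* Let $(a^l,b^l)$, $l\ge1$, be conditionally independent copies given $(D,O)$, the first being $(a,b)$. Spreadness implies that products $[\cdot,\cdot]$ between distinct copies equal those between the means, up to $o_P(1)$.

Let $g$ and $w$ be vector fields depending on $D$ and the first $k$ copies, and smooth in the $b^l$. Assume that $|g|/\sqrt n$, $|w|/\sqrt n$ and the operator norms of their $b^l$-derivatives are bounded by a fixed polynomial in the normalized lengths of the copies. Write $\delta_l=n^{-1}\operatorname{div}_{b^l}$ and

$$T_l=[g,a^l][w,b^l]-[w,a^l][g,b^l].$$

Let $\mathcal Z(O)=\int e^{a\cdot O\tilde b}d\nu_D$. The conditional expectation of $g_pw_q$ given $D$ is proportional to

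$$\int dO\;\mathcal Z(O)^{1-k}\int g_pw_q\,e^{\sum_la^l\cdot O\tilde b^l}\,d\nu_D^{\otimes k}.$$

This is unchanged when $O$ is multiplied on the left by a rotation in the $(p,q)$ coordinate plane. Differentiate in the angle, sum over $p$ and $q$, and divide by $n^2$. The result is

$$\mathbb E\Big\{\sum_{l\le k}\big(\delta_lg\,[w,b^l]-\delta_lw\,[g,b^l]+T_l\big)-(k-1)T_{k+1}\Big\}=O(1/n). \tag{A.5}$$

The remainder consists of the terms $n^{-2}\,b^l\cdot\{(\partial_{b^l}g)w-(\partial_{b^l}w)g\}$.

*(a)* Put $\hat V=\frac12\operatorname{Gram}(a^1-a^2,b^1-b^2)=V_n+o_P(1)$ and $\chi=\hat V_{12}-\det\hat V$. Take $k=2$, $w=a^1-a^2$ and $g=\chi\,(b^1-b^2)$. Up to $o_P(1)$, the divergence terms sum to $2\chi\hat V_{12}$, while $T_1=T_2=-\chi\det\hat V$ and $T_3=0$. Hence $\mathbb E\chi^2\to0$.

*(b)* Put $\eta^l=b^l-\kappa a^l$, $t=\lim[H,\bar a]$ and $h=\lim[H,H]$. By (a), $\det V/V_{11}=\kappa$. So $\kappa\ge0$, and for all $l$ and $j$,

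$$[\eta^l,a^j]\to t,\qquad[\eta^l,\eta^j]\to h+\kappa1_{l=j}.$$

Also, $T_l$ is unchanged if $b^l$ is replaced by $\eta^l$. Taking $w=\eta^l-\eta^j$ in (A.5) gives

$$\mathbb E\{\kappa(\delta_l-\delta_j)g-[g,\eta^l-\eta^j]\}\to0. \tag{A.6}$$

Now fix $k$ and set $\hat\eta=k^{-1}\sum_{l=2}^{k+1}\eta^l$. Let $g=g(D,a^1,\hat\eta)$ be smooth and uniformly Lipschitz in $\hat\eta$, with $|g|\le\sqrt n$. Write $\delta g=n^{-1}\operatorname{div}_{\hat\eta}g$. Using a fresh copy $j$ in (A.6), we obtain

$$\mathbb E[g,\eta^1-H]\to0,\qquad\mathbb E\{[g,\eta^l-H]-\kappa\,\delta g/k\}\to0\quad(2\le l\le k+1). \tag{A.7}$$

We claim that also

$$\mathbb E[g,a^l-\bar a]\to0\qquad(2\le l\le k+1). \tag{A.8}$$

Take a fresh copy $j$. By (A.6), Lemma 5 applies with $\zeta=\eta^l-\eta^j$, $\tau=2\kappa$ and $\epsilon=0$. Here $\zeta'$ collects $\eta^l+\eta^j$ and the other $\eta$'s, and $\omega$ collects $D$ and the $a$'s. Since $\xi$ is symmetric, exchanging $\eta^l$ and $\eta^j$ changes $\mathbb E[g,a^l]$ by $o(1)$. After the exchange, $g$ does not involve copy $l$, so $a^l$ may be replaced by $\bar a$. Exchangeability of the copies now gives (A.8).

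Apply (A.5) to $k+2$ copies, with $w=\eta^{k+2}$. In expectation and up to $o(1)$, the divergence terms contribute

$$(h+\kappa t)\,\delta g-[g,H]-\kappa[g,\bar a].$$

By (A.7) and (A.8), the $T$ terms contribute

$$h[g,a^1]-t[g,H]-\kappa t\,\delta g+\kappa[g,\bar a].$$

Therefore

$$\mathbb E\{h\,\delta g+h[g,a^1]-(1+t)[g,H]\}\to0.$$

The choice $g=a^1$ gives $h=t(1+t)$. Since $h\ge t^2$, we have $t\ge0$. Dividing by $1+t$ gives $\mathbb E\{t\,\delta g-[g,H-ta^1]\}\to0$.

Replacing $H$ by $\hat\eta$ here costs at most $\sqrt{\kappa/k}+o(1)$. Apply Lemma 5 to $\zeta=\hat\eta-ta^1$, with $\omega=(D,a^1)$ and no $\zeta'$. Kantorovich duality, conditionally on $\omega$, gives a coupling with $\xi$ independent of $\omega$ and

$$\mathbb E|H-ta^1-\sqrt t\,\xi|\le\big(2\sqrt{\kappa/k}+o(1)\big)\sqrt n.$$

Let $k\to\infty$. Bounded fourth moments upgrade the estimate to mean square. ∎

### A.4. A uniqueness lemma

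Let $\Omega$ be the open convex set of $2\times2$ matrices $P\succ0$ with $(P^{-1})_{11}<1$ and $(P^{-1})_{22}<1$. Put

$$q_P(V)=V_{12}+P_{12}\det V.$$

Call $U:\Omega\to\mathbb R$ *admissible* if it is concave, satisfies (A.3), and at almost every $P$ the matrix $V=2\nabla U(P)$ satisfies

$$0\preceq V\preceq P^{-1},\qquad q_P(V)=0. \tag{A.9}$$

**Lemma 7.** *Two admissible functions that agree on diagonal matrices agree wherever $P_{12}\le0$.*

*Proof.* Write $\theta=-P_{12}\ge0$, and let $\mathcal C$ be twice the superdifferential of $U$ at $P$. This set is the convex hull of the limits of $2\nabla U$ along any set of full measure [17, Theorem 2.5.1]. Its extreme points therefore satisfy (A.9).

*Step 1: $q_P\ge0$ on $\mathcal C$.* Let $\bar V$ minimize $q_P$ on $\mathcal C$. It lies in the face $\mathcal C'$ on which the linear functional $Dq_P(\bar V)$ is minimal.

Inequality (A.3) passes to directional derivatives. Applying this twice shows that $\Gamma\mapsto\min_{V\in\mathcal C'}\operatorname{tr}(V\Gamma)$ is subadditive on positive semidefinite matrices. It is also superadditive, and hence additive. Writing $I=\Gamma+(I-\Gamma)$ for $0\preceq\Gamma\preceq I$, we see that a minimizer $V^-$ of the trace on $\mathcal C'$ is the least element of $\mathcal C'$ in the semidefinite order.

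In particular $V^-$ is extreme, so $q_P(V^-)=0$. Expand the quadratic $q_P$ at $\bar V$. The linear term vanishes on $\mathcal C'$, so

$$q_P(\bar V)=\theta\det(\bar V-V^-)\ge0.$$

*Step 2: comparison.* Suppose $U>\tilde U$ at a point with $0<\theta<\theta_1$. The difference $U-\tilde U$ is bounded on $\{0\le\theta<\theta_1\}$, because it vanishes at $\theta=0$ and has bounded gradient. For small $\epsilon>0$, the function

$$U-\tilde U-\epsilon\Pi,\qquad\Pi=\frac1{\theta_1-\theta}+\operatorname{tr}P+\sum_{i=1}^2\frac1{1-(P^{-1})_{ii}},$$

therefore has a positive maximum at an interior point $P$.

Take $\tilde V\in2\partial\tilde U(P)$ satisfying (A.9). Maximality and concavity give $V=\tilde V+2\epsilon\nabla\Pi\in\mathcal C$. Let $d_1,d_2$ be the columns of $P^{-1}$, and let $J$ have zeros on the diagonal and ones off it. Then

$$\tilde V-V=\alpha_0J-2\epsilon I+\alpha_1d_1d_1^T+\alpha_2d_2d_2^T,\qquad\alpha_j>0.$$

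The midpoint $M=(V+\tilde V)/2$ satisfies $0\preceq M\preceq P^{-1}$. Step 1 gives $V_{12},\tilde V_{12}\ge0$, so $M_{12}\ge0$. Hence

$$Dq_P(M)[J]=1+2\theta M_{12}>0,\qquad Dq_P(M)[-I]=\theta\operatorname{tr}M\ge0.$$

With $d^\perp$ denoting rotation by a right angle, we also have

$$Dq_P(M)[d_id_i^T]\ge(d_i)_1(d_i)_2-\theta\,d_i^\perp\cdot P^{-1}d_i^\perp=0.$$

Since $q_P$ is quadratic, $q_P(\tilde V)-q_P(V)=Dq_P(M)[\tilde V-V]>0$. This contradicts $q_P(\tilde V)=0\le q_P(V)$. Exchanging $U$ and $\tilde U$ completes the proof. ∎

### A.5. Fusing two sources

Let $(a,A)$ and $(b,B)$ be independent stable pairs with profiles $k_1$ and $k_2$. Assume that $a$ satisfies (A.2) and that $|b|^2=n$. In this subsection $\rho$ varies in $(-1,1)$.

Given $\omega=(a,A,b,B)$, draw $O$ with density $e^{\beta a\cdot Ob}/c_\beta(a)$. Put $X=(a,Ob)$, and observe $A$, $B$, $O$ and $W=XS^{1/2}+Z$. Then $X^TX/n$ tends to the matrix $\Sigma_\rho$ with unit diagonal and off-diagonal entry $\rho$.

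Let $\pi$ be the law of $(a,b)$ given $(A,B)$, and write $X'=(a',Ob')$. The information density of $(O,W)$ is

$$j_n(\rho,S)=-\frac1n\log\int\frac{c_\beta(a)}{c_\beta(a')}\,e^{\beta(a'\cdot Ob'-a\cdot Ob)+Q_S(X'-X)}\,\pi(da',db').$$

The information density of $W$ given $(A,B,O)$ is $j_n(\rho,S)-j_n(\rho,0)$.

**Proposition 8.** *For $\rho\ge0$ and diagonal $S\succeq0$, we have $j_n(\rho,S)\to U^*(\Sigma_\rho^{-1}+S)$, where*

$$U^*(P)=\inf_{e_1,e_2\ge0}\Big\{k_1^*(e_1)+k_2^*(e_2)+\tfrac12\log\det(P+\operatorname{diag}e)\Big\}.$$

*Proof. Step 1: reduction to a deterministic limit.* Given $\omega$, the rotation $O$ is generated by the cosine $r$ and by independent Haar elements of the stabilizers of $a$ and $b$. The function $j_n$ is $O(n^{-1/2})$-Lipschitz in $Z$. It is $O(1+|Z|/\sqrt n)$-Lipschitz in the rotation, for the operator norm. In particular, $\partial_rj_n$ has bounded moments.

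The Poincaré inequalities for Gaussian measure, for $SO(n-1)$ (with constant $O(1/n)$), and for $r$ give $\operatorname{Var}(j_n\mid\omega)=O(1/n)$, uniformly in $\omega$. Moreover,

$$\partial_\beta\mathbb E[j_n\mid\omega]=\mathbb E[\partial_\beta j_n\mid\omega]+|a|\sqrt n\,\operatorname{Cov}(r,j_n\mid\omega). \tag{$*$}$$

This is locally bounded, by the Poincaré inequality for $r$. So the random functions $\mathbb E[j_n\mid\omega]$ are locally equi-Lipschitz in $(\rho,S^{1/2})$, and their laws are tight.

Let $u$ be any point in the support of a subsequential limit law. It suffices to prove the stated formula for $u$. Stability gives

$$u(0,\operatorname{diag}(s_1,s_2))=k_1(s_1)+k_2(s_2).$$

Choose events determined by $\omega$, of probability at least $1/n$, on which $\mathbb E[j_n\mid\omega]\to u$ locally uniformly. Condition on these events, and restrict $\pi$ accordingly. By the conditioning argument of Section A.1, $j_n\to u$ in probability in the conditioned model. We work in that model from now on. The estimates above remain valid there.

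*Step 2: the constraint on the gradient.* Let $u(\rho,\cdot)$ be differentiable at $S\succ0$. Put $P=\Sigma_\rho^{-1}+S$ and $V=2\nabla_Su$, and assume $P_{12}\ne0$.

By Lemma 4, $X$ is spread and its error matrix tends to $V$. Thus $X^TX'/n\to\Sigma_\rho-V$ for a posterior sample $X'$. Comparison with the best linear estimator gives $0\preceq V\preceq P^{-1}$.

Given $(A,B,W)$, the joint density depends on $O$ only through $e^{\hat a\cdot Ob}$, where $\hat a$ is $-P_{12}a$ plus the second column of $WS^{1/2}$. Lemma 6(a) gives $-P_{12}V_{12}=P_{12}^2\det V$. So $q_P(V)=0$.

*Step 3: $u$ depends only on $P$.* Keep the assumptions of Step 2, and write $\hat b=Ob$ and $\hat b'=Ob'$. Increasing $r$ at unit speed multiplies $O$ on the left by the rotation with generator

$$G=\frac{a\hat b^T-\hat ba^T}{|a||\hat b|(1-r^2)}.$$

Hence $-n\,\partial_rj_n$ is the posterior average of

$$\beta(a'\cdot G\hat b'-a\cdot G\hat b)-S_{12}(a'-a)\cdot G(\hat b'-\hat b)+(ZS^{1/2})_2\cdot G(\hat b'-\hat b).$$

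The last term is $O_P(\sqrt n)$, because $Z$ is independent of the two-dimensional range of $G$. The other terms are determinants of the overlaps found in Step 2. Therefore

$$\partial_rj_n\to\Lambda:=\frac{\beta\{\det\Sigma_\rho-\det(\Sigma_\rho-V)\}+S_{12}\det V}{1-\rho^2}.$$

Using $P_{12}=S_{12}-\beta$ and $q_P(V)=0$, we find

$$\Lambda=\frac{\rho\operatorname{tr}V-(1+\rho^2)V_{12}}{(1-\rho^2)^2}=\tfrac12\operatorname{tr}\big(V\,\partial_\rho\Sigma_\rho^{-1}\big).$$

Now average $(*)$ over $\omega$. Its first term has mean zero, because the truth and a posterior sample are exchangeable. The Poincaré inequality, applied to $j_n-\Lambda r$, shows that the mean of the second term tends to $\Lambda\,d\rho/d\beta$. Dominated convergence gives

$$\partial_\rho u=\operatorname{tr}\big(\nabla_Su\;\partial_\rho\Sigma_\rho^{-1}\big)\quad\text{almost everywhere.}$$

So the locally Lipschitz function $u(\rho,P-\Sigma_\rho^{-1})$ is locally independent of $\rho$. The set $\{\rho:\Sigma_\rho\succ P^{-1}\}$ is an interval, and it is nonempty exactly when $P\in\Omega$. Thus $u(\rho,S)=U(\Sigma_\rho^{-1}+S)$ for a function $U$ on $\Omega$. By Section A.2 and Step 2, $U$ is admissible.

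*Step 4: identification.* We check that $U^*$ is admissible. It is concave. At a point of differentiability, $2\nabla U^*$ is a limit of matrices $(P+\operatorname{diag}e)^{-1}$, all of which satisfy (A.9).

To verify (A.3), take near-minimizers $e$ at $P+\Gamma$ and $e'$ at $P+\Gamma'$. Use their coordinatewise minimum at $P$ and their coordinatewise maximum at $P+\Gamma+\Gamma'$. The $k_i^*$ terms match, and the required inequality follows from (A.3) for $\log\det$.

By (A.4) and Step 1, $U^*=U$ on diagonal matrices. Lemma 7 and continuity in $S$ complete the proof. ∎

### A.6. Proof of Theorem 2

**Part (a).** Put $\alpha=1+\lambda$. For $P=\Sigma_\rho^{-1}+\operatorname{diag}(0,t)$,

$$\det(P+\operatorname{diag}e)=(\alpha+e_1)\Big(1+t+e_2+\frac{\lambda e_1}{\alpha+e_1}\Big).$$

By Proposition 8 and (A.4), the pair $(b,(A,B,O))$ is stable. Up to an additive constant, its profile is

$$\inf_{e_1\ge0}\Big\{k_1^*(e_1)+\tfrac12\log(\alpha+e_1)+k_2\Big(t+\frac{\lambda e_1}{\alpha+e_1}\Big)\Big\}. \tag{A.10}$$

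Take $b=x$, and add the agents one at a time. Up to constants, agent $i$ changes a profile $k$ to $\inf_{0\le e<\lambda}\{c_i(e)+k(t+e)\}$, where $c_i$ depends only on that agent. Normalize $c_i$ so that

$$K_i(t)=\inf_e\{c_i(e)+\tfrac12\log(1+t+e)\}.$$

Since $K_i^*\le c_i$, the same identity holds with $K_i^*$ in place of $c_i$ and a minimum over $[0,\lambda]$. Making this replacement in one coordinate at a time gives (3.2).

**Part (b), Step 1: the minimizer.** Let $e$ be a minimizer at $s$. For all $s'$, with sums over $j\ge1$,

$$\mathcal K(s')\le\sum_{j\ne i}K_j^*(e_j)+K_i\Big(s'+\sum_{j\ne i}e_j\Big)\le\sum_jK_j^*(e_j)+\tfrac12\log\Big(1+s'+\sum_je_j\Big).$$

Equality holds at $s'=s$. Hence $K_i$ is differentiable at $t_i$, and $2K_i'(t_i)=2\mathcal K'(s)=1/\gamma$.

The function $K_i$ is strictly increasing and $e^{2K_i}$ is concave, so $K_i'$ is strictly decreasing. This determines $t_i$, and hence $e_i=1/(2K_i'(t_i))-1-t_i$. It also shows that each $e_i$ is nondecreasing in $s$.

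**Step 2: concentration.** It suffices to construct the $v_i$ along a further subsequence of any given subsequence. Put

$$x_j=O_j^Ta_j,\qquad b=sy+\beta\sum_jx_j,\qquad b_i=b-\beta x_i,\qquad L=s+N\lambda.$$

Given $x$, the vectors $y,x_1,\dots,x_N$ are independent, with laws invariant under rotations fixing $x$. Their mutual products therefore converge. In particular, $[x,b]\to L$ and $[b,b]\to L^2+L$.

Give each agent an extra observation $\sqrt{r_j}\,a_j+Z_j$. The agents remain stable, by the chain rule. By Proposition 8 and the chain rule, the information density of these observations, given the original data, tends to a concave function of $(r_1,\dots,r_N)$. This function is differentiable almost everywhere. At such points, Lemma 4 shows that each $x_j$ is spread and that its normalized squared error tends to a constant.

Let $(r_j)$ tend to zero through such points, slowly enough that these conclusions persist along a subsequence. Let $\mathcal F$ denote all the observations, and let bars denote means given $\mathcal F$.

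The vanishing extra observations do not change the limit in part (a). By Lemma 4, $x$ is spread and $|x-\bar x|^2/n\to1/\gamma$. The same holds without the extra observations, so $|x-m|^2/n\to1/\gamma$ and $\bar x\approx m$.

Apply Lemma 6(a) to $(\beta a_j,O_jx)$, with $D$ consisting of all observations except $O_j$. The diagonal entries of $V_n$ converge to constants. The relation $V_{12}=\det V\ge0$ then determines the off-diagonal entry. Thus $[x-\bar x,x_j-\bar x_j]$ converges to a constant.

**Step 3: Gaussian inputs.** Fix $i$, and let $R$ be an independent Haar rotation. Form $D$ from the observations by replacing $y$ with $R^Ty$, and $O_j$ with $O_jR$ for $j\ne i$. By (A.1), the joint density in these variables depends on $R$ only through $e^{x\cdot R\tilde b_i}$, where $\tilde b_i=R^Tb_i$. So Lemma 6 applies to $(x,b_i)$.

By Step 2, $(V_n)_{11}\to1/\gamma>0$ and $(V_n)_{12}$ converges. Lemma 6(a) then shows that $(V_n)_{22}$ converges. Lemma 6(b) gives

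$$H_i:=\bar b_i-\kappa_i\bar x\approx t_i'x+\sqrt{t_i'}\,\xi_i',\qquad\kappa_i=\gamma\lim[x-\bar x,b_i], \tag{A.11}$$

with $\xi_i'$ standard Gaussian and independent of $(x,Y_i)$.

**Step 4: balance.** Given $\mathcal F$ and all the $a_j$, the vector $x$ has density proportional to $e^{b\cdot x}$ on $\mathbb S$. Its conditional mean is therefore a scalar multiple of $b$. Pairing with $b$ shows that the scalar tends to $L/(L^2+L)$. Hence $\bar b\approx(1+L)\bar x$.

Spreadness gives $[\bar x,\bar x]\to1-1/\gamma$ and $[x-\bar x,y]\to0$. It also gives

$$[x-\bar x,b]\to L-(1+L)(1-1/\gamma)=(1+L)/\gamma-1.$$

Since $\sum_ib_i=(N-1)b+sy$, we get $\sum_i\kappa_i=(N-1)(1+L-\gamma)$. Therefore

$$\sum_{i=1}^NH_i\approx sy+(N-1)\gamma m. \tag{A.12}$$

Pairing (A.12) with $x$ and using (2.1) yields

$$\sum_it_i'=s+(N-1)(\gamma-1)=\sum_it_i. \tag{A.13}$$

**Step 5: each denoiser returns $m$.** Suppose $t_i'>0$. With fresh Gaussian noise $\xi_i''$, set

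$$\xi_i=\sqrt{1-\epsilon_n^2}\,\xi_i'+\epsilon_n\xi_i'',\qquad h_i=t_i'x+\sqrt{t_i'}\,\xi_i.$$

By (A.11), $h_i-H_i$ is the independent noise $\sqrt{t_i'}\,\epsilon_n\xi_i''$ plus a vector of mean squared norm $o(n)+O(\epsilon_n^4n)$. Since $H_i$ is $\mathcal F$-measurable, the Gaussian capacity bound gives

$$I(x;h_i\mid\mathcal F)\le o(n)/\epsilon_n^2+O(\epsilon_n^2n).$$

This is $o(n)$ if $\epsilon_n\to0$ slowly enough. Lemma 4 then gives $\mathbb E[x\mid\mathcal F,h_i]\approx m$. For $\hat x_i=\mathbb E[x\mid Y_i,h_i]$, Pythagoras' theorem yields

$$n^{-1}\mathbb E|x-\hat x_i|^2=1/\gamma+n^{-1}\mathbb E|\hat x_i-m|^2+o(1). \tag{A.14}$$

The left side is agent $i$'s MMSE at signal-to-noise ratio $t_i'$. If $t_i'>t_i$, its limit superior would be less than $2K_i'(t_i)=1/\gamma$, contradicting (A.14). So $t_i'\le t_i$ for every $i$, and (A.13) forces equality. The left side of (A.14) now tends to $1/\gamma$, and hence $\hat x_i\approx m$.

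Set $v_i=\sigma_i^2h_i$, so that $F_i(v_i)=\hat x_i\approx m$. If $\sigma_0<\infty$, set $v_0=\sigma_0^2(\gamma m-sy)$. Then $F_0(v_0)=m$, and (A.12) gives

$$\sum_{i=0}^N\mu_iv_i=\frac{\gamma m-sy+\sum_{i\ge1}h_i}{N\gamma}\approx m.$$

If $\sigma_0=\infty$, then $\gamma=1+s$ and $\mu_0=0$. The estimator $F_0\equiv sy/\gamma$ has error $1/\gamma$, so $sy\approx\gamma m$. The same conclusions then hold with $v_0=0$. ∎

### A.7. Proof of Theorem 1

For deterministic $e$, let $\Delta(s,e)$ be the infimum of $\mathbb E\mathcal R$ over all $v_0,\dots,v_N$ satisfying conclusion 1. It is uniformly bounded on $[s_0,s_1]\times[0,\lambda]^N$. Put

$$\Delta^*=\inf\int_{s_0}^{s_1}\Delta(s,e(s))\,ds,$$

where the infimum is over coordinatewise nondecreasing functions $e(\cdot)$. By Section A.6 and dominated convergence, $\Delta^*\to0$ for stable agents in standard form.

Now take arbitrary agents. The functions $t\mapsto\mathbb E[\iota_n(t)\mid a_i,A_i]$ lie in a fixed compact subset of $C[0,\infty)$. The conditional variance of $\iota_n(t)$ is $O(1/n)$. Partition the compact set into at most $\sqrt n$ cells whose diameters tend to zero. Let $\ell_i$ be the label of agent $i$'s cell, and let $\ell=(\ell_1,\dots,\ell_N)$.

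Outside an event of probability $O(n^{-1/2})$, each $\ell_i$ takes a value of probability at least $1/n$. Conditioning on such values preserves the standard form. By Section A.1 and compactness, every sequence of agents conditioned in this way has a stable subsequence. Hence $\Delta^*\to0$ uniformly over the agents and over these label values.

For each such value of $\ell$, choose a nearly optimal $e(\ell,\cdot)$ and nearly optimal vectors $v_i$. For the other values, take $e=0$, $v_0=0$ and fresh noises. Then conclusion 1 holds. Also $\int\mathbb E\mathcal R\,ds\to0$ uniformly, provided $m$ and $F_i$ are replaced by their versions $m^\ell$ and $F_i^{\ell_i}$ conditioned on the labels.

It remains to remove the labels. By I-MMSE,

$$\mathbb E|m^\ell-m|^2=2\,\partial_sI(\ell;y\mid Y_1,\dots,Y_N).$$

Its integral over $s$ is at most twice the entropy of $\ell$, which is $O(\log n)$.

The same bound holds for the mean squared difference between $F_i^{\ell_i}$ and $F_i$, integrated over the signal-to-noise ratio $t$ of their input. For fixed $\ell$, the map $s\mapsto t_i=s+\sum_{j\ge1,\,j\ne i}e_j(\ell,s)$ does not decrease distances. So the integral over $s$ is at most the integral over $t$.

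Thus $\int_{s_0}^{s_1}\mathbb E\mathcal R\,ds\to0$ uniformly over all agents. Markov's inequality in $s$ completes the proof. ∎
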